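\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\N}{\mathcal N}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{On the number of switching points of sparse optimal controls for the
one-dimensional heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider box-constrained Robin boundary control of the one-dimensional heat
equation with quadratic terminal observation, an $L^1$-term with positive weight, and a
Tikhonov term with parameter $\nu\ge0$. The set of switching points is known to be at most
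countable. We give conditions on the target alone that make it finite. If the target lies
in a quasi-analytic Denjoy--Carleman class, then the number of switching points is finite
for every $\nu>0$ and is $O(\log^2(1/\nu))$ as $\nu\searrow0$. If such a target also
satisfies the homogeneous boundary condition at the controlled end to all orders, then this
number stays bounded and is finite for $\nu=0$, too. In every non-quasi-analytic class,
finiteness fails for each $\nu\ge0$. The bound $O(\log^2(1/\nu))$ also holds for finitely
smooth targets under a non-degeneracy condition at the boundary, and we show that it is
sharp for such targets.
\end{abstract}

\section{Introduction}

We study how often the solution of the following sparse optimal control problem can switch:
\begin{equation}\label{obj}
\min\ \frac12\int_0^1|y(x,T)-y_\Omega(x)|^2\d x+\frac\nu2\int_0^T|u(t)|^2\d t
+\mu\int_0^T|u(t)|\d t,
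\end{equation}
where the state $y$ solves
\begin{equation}\label{state}
\begin{array}{rcll}
y_t-y_{xx}&=&0&\mbox{ in }(0,1)\times(0,T)\\
y_x(0,t)&=&0&\mbox{ in }(0,T)\\
y_x(1,t)+\alpha\,y(1,t)&=&u(t)&\mbox{ in }(0,T)\\
y(x,0)&=&0&\mbox{ in }(0,1)
\end{array}
\end{equation}
and the control is restricted by
\begin{equation}\label{box}
a\le u(t)\le b\quad\mbox{ a.e.\ in }(0,T).
\end{equation}

For $\nu=\mu=0$ and unattainable targets, the bang-bang principle is classical, see
\cite{GS77,Tro10}. It allows the switching points to accumulate at $T$. Glashoff and Weck
\cite{GW76} excluded this when the terminal error is measured in the maximum norm. For the
$L^2$-norm, a technique for finding the number and location of the switching points was
given in \cite{DT11}, and controls with finitely many prescribed switching points were
constructed in \cite{Tro23}. Christof \cite{Chr25} showed that accumulation does occur, for
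$\alpha=\mu=\nu=0$ and a suitable target in $L^2(0,1)$. Switching points for $\nu>0$ and
$\mu=0$ were studied in \cite{ET86}.

The closest earlier work is that of Tr\"oltzsch and Wachsmuth \cite{TW18}, who treated
$\mu>0$ and $\nu\ge0$. For continuous, unattained targets they proved that there are at most
countably many switching points, which can accumulate only at $T$. For $\nu=0$ they obtained
finiteness if the optimal adjoint state satisfies $|\bar\varphi(1,T)|\ne\mu$
\cite[Thm.~3]{TW18}. This is a condition on the unknown solution.

Our contribution is to pass from ``countable'' to ``finite'' under conditions on the data,
to bound the number of switching points, and to determine the regularity that this requires.
The results depend on the numbers
\begin{equation}\label{beta}
\beta_k:=y_\Omega^{(2k+1)}(1)+\alpha\,y_\Omega^{(2k)}(1),\qquad k\ge0.
\end{equation}
Under Assumption \ref{data} below, we prove the following.
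\begin{enumerate}
\item Let $y_\Omega$ belong to a quasi-analytic class, for instance let it be analytic on
$[0,1]$. Then there are finitely many switching points for every $\nu>0$, and their number
is $O(\log^2(1/\nu))$ as $\nu\searrow0$ (Corollary \ref{C1}). The same holds if
$y_\Omega\in C^2[0,1]$ and $\beta_0\notin\{a,0,b\}$ (Theorem \ref{TA}).
\item Let $y_\Omega$ belong to a quasi-analytic class, with $\beta_0\in\{a,0,b\}$ and
$\beta_k=0$ for $k\ge1$. Then the number stays bounded as $\nu\searrow0$ and is finite for
$\nu=0$ (Theorem \ref{TB}). This covers steering an arbitrary initial temperature towards
zero.
\item In every non-quasi-analytic class and for every $\nu\ge0$, there is a target with all
$\beta_k=0$ and infinitely many switching points (Theorem \ref{TC}).
\item The order $\log^2(1/\nu)$ is attained by targets of any prescribed finite smoothness
(Theorem \ref{TD}).
\end{enumerate}
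We do not show that the order $\log^2(1/\nu)$ is attained by an analytic target. A version
of (ii) for distributed scalar controls in any space dimension is given in
Section \ref{Sext}.

The proofs rest on two facts. The $L^1$-term forces the control to keep one sign close to
$T$, and the kernel that maps the control to the adjoint trace is completely monotone.
Their use is reminiscent of Landau's theorem on Laplace transforms of positive functions.
Lemma \ref{Lterm} is in the spirit of de la Vall\'ee Poussin's disconjugacy criterion. In the
examples, we first choose the terminal residual and then define the target, as in
\cite{Tro23,Chr25}.

\begin{assumption}[Data]\label{data}{\em
The numbers $T>0$, $\mu>0$, $\alpha>0$ and $a<0<b$ are fixed, and $y_\Omega\in C[0,1]$.
Constants may depend on these data, but not on $\nu$. The case $\alpha=0$ is discussed in
Section \ref{Sext}.}
\end{assumption}

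\section{Green's function and optimality conditions}

\subsection{Fourier expansion and kernel estimates}

Let $\rho_1<\rho_2<\dots$ be the positive roots of $\rho\tan\rho=\alpha$, and let
$N_n=\int_0^1\cos^2(\rho_nx)\d x$. The Green's function of \eqref{state} is
\[
G(x,\xi,s)=\sum_{n=1}^\infty\frac1{N_n}\cos(\rho_nx)\cos(\rho_n\xi)\,e^{-\rho_n^2s},
\]
see \cite[Sect.~2.2]{TW18}. We put $K(s):=G(1,1,s)$ and $L(s):=G(1,0,s)$.

We have $\rho_n-(n-1)\pi\to0$, and the positive numbers $\omega_n:=\cos^2(\rho_n)/N_n$ tend
to $2$. The functions
\[
K_k(s):=(-1)^kK^{(k)}(s)=\sum_{n=1}^\infty\omega_n\rho_n^{2k}e^{-\rho_n^2s}
\]
are positive and decreasing. Comparison of the series with an integral gives
\begin{equation}\label{Kas}
\lim_{s\searrow0}s^{k+1/2}K_k(s)=\kappa_k:=\Gamma(k+\tfrac12)/\pi .
\end{equation}
Hence $K_k(s)$ lies between two positive multiples of $s^{-k-1/2}$ on $(0,2T]$.

By the maximum principle, $G$ is positive and bounded by the Neumann kernel. The method of
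images then yields $0<L(s)\le Ce^{-1/(5s)}$ on $(0,T]$. Heat kernels are smooth off the
diagonal up to $s=0$, so all derivatives of $L$ tend to zero as $s\searrow0$.

For $v\in L^\infty(0,T)$ and $f\in L^2(0,1)$, we write
$\hat v(r):=\int_0^Te^{-r\sigma}v(\sigma)\d\sigma$ and define
\begin{align}
(Sv)(x)&:=\int_0^TG(x,1,\sigma)v(\sigma)\d\sigma
=\sum_{n=1}^\infty\frac{\cos\rho_n}{N_n}\,\hat v(\rho_n^2)\cos(\rho_nx),\label{S}\\
(Hf)(s)&:=\int_0^1G(1,x,s)f(x)\d x.\notag
\end{align}
Then $(HSv)(s)=\int_0^TK(s+\sigma)v(\sigma)\d\sigma$. The function $Hf$ is holomorphic for
$\Re z>0$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{Hbound}
|(Hf)^{(k)}(z)|\le\|f\|_{L^2(0,1)}\,K_{2k}(2\Re z)^{1/2}.
\end{equation}
In particular, $Hf$ tends to zero at $+\infty$ and cannot be a non-zero constant. If $f$ is
continuous, then $|Hf(s)|\le\|f\|_\infty$ for $s>0$, and $Hf(0+)=f(1)$.

Let $Bf:=f'(1)+\alpha f(1)$. Integration by parts shows that
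\begin{equation}\label{parts}
(Hf)'=H(f'')-(Bf)\,K+f'(0)\,L\qquad\mbox{ for }f\in C^2[0,1].
\end{equation}
For $\ell(x):=1+\alpha(1-x)$, this reads $(H\ell)'=-\alpha L$. Therefore
\begin{equation}\label{ell}
0<H\ell(s)<1,\qquad 1-H\ell(s)\le Ce^{-1/(5s)}\qquad\mbox{ on }(0,T].
\end{equation}

We call $f\in C^\infty[0,1]$ \emph{compatible} if $Bf^{(2k)}=0$ for all $k\ge0$. For such
$f$, iteration of \eqref{parts} gives
\begin{equation}\label{comp}
(Hf)^{(k)}=H(f^{(2k)})+\sum_{i<k}f^{(2i+1)}(0)L^{(k-1-i)},\qquad
(Hf)^{(k)}(0+)=f^{(2k)}(1).
\end{equation}
A series $\sum d_n\cos(\rho_nx)$ with $|d_n|\le Ce^{-2\rho_n}$ is compatible. Its $k$-th
derivative is bounded by $C'k!$, because $\rho^k\le k!\,e^\rho$.

\subsection{Optimality conditions and switching points}

We reverse time by $s=T-t$. Let $u_\nu$ solve \eqref{obj}--\eqref{box}, with state $y_\nu$
and adjoint state $\varphi_\nu$. We write $\bar u:=u_0$ and set
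\begin{gather*}
v_\nu(s):=u_\nu(T-s),\qquad p_\nu:=y_\nu(\cdot,T)-y_\Omega=Sv_\nu-y_\Omega,\\
\Phi_\nu(s):=\varphi_\nu(1,T-s)=Hp_\nu(s).
\end{gather*}
The residual $p_\nu$ is unique by strict convexity. Comparison with $u=0$ gives
$\|p_\nu\|_{L^2}\le\|y_\Omega\|_{L^2}$.

Let $\Lambda_\nu:=\{-\mu-\nu b,\,-\mu,\,\mu,\,\mu-\nu a\}$. For $\nu>0$, let $\Pi_\nu$ be the
piecewise linear function that takes the values $b,0,0,a$ at these four points and is
constant to the left and to the right of them. Its Lipschitz constant is $1/\nu$. Let
$\Pi_0$ equal $b$, $0$, $a$ on $(-\infty,-\mu)$, $[-\mu,\mu]$, $(\mu,\infty)$, respectively.

The problem is convex. Hence an admissible $v$ is optimal if and only if, for almost all
$s$, the value $v(s)$ minimizes $r\,H(Sv-y_\Omega)(s)+\mu|r|+\frac\nu2r^2$ over $r\in[a,b]$,
cf.\ \cite[Sect.~3]{TW18}. The sets $\{Hf=\pm\mu\}$ have measure zero. So, for all
$\nu\ge0$, optimality is equivalent to
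\begin{equation}\label{opt}
v=\Pi_\nu\bigl(H(Sv-y_\Omega)\bigr)\quad\mbox{ a.e.\ in }(0,T).
\end{equation}
In particular, $\bar u$ is unique. Adding the variational inequalities for $u_\nu$ and
$\bar u$ gives $\|p_\nu-p_0\|_{L^2}^2\le\nu(\bar u,\bar u-u_\nu)_{L^2}$, see
\cite[Lemma~7]{TW18}. Thus
\begin{equation}\label{half}
\|p_\nu-p_0\|_{L^2(0,1)}\le C\nu^{1/2}.
\end{equation}

\begin{definition}
As in \cite{TW18}, a switching point of $u_\nu$ is a time $t\in(0,T)$ at which
$\varphi_\nu(1,\cdot)-c$ changes sign for some $c\in\Lambda_\nu$. We denote by $\N(\nu)$ the
number of all $s\in(0,T]$ with $\Phi_\nu(s)\in\Lambda_\nu$.
\end{definition}

Clearly, $u_\nu$ has at most $\N(\nu)$ switching points.

\begin{lemma}\label{L1}
\begin{enumerate}
\item There is $\delta_0\in(0,\min\{1,T\})$ such that, for all $\nu\ge0$ and
$v_*\in\{a,0,b\}$, the function $v_\nu-v_*$ does not change sign in $(0,\delta_0)$.
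\item For each $\delta\in(0,T)$, the number of $s\in[\delta,T]$ with
$\Phi_\nu(s)\in\Lambda_\nu$ is bounded independently of $\nu\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Only $v_*=0$ needs a proof. Since $K$ decreases, we have
\[
|HSv_\nu(s)-HSv_\nu(s')|\le(b-a)\int_0^{|s-s'|}K(\sigma)\d\sigma .
\]
So the functions $\Phi_\nu=HSv_\nu-Hy_\Omega$ are uniformly bounded and equicontinuous on
$[0,T]$. Choose $\delta_0$ such that their oscillation on $[0,\delta_0]$ is less than $\mu$.
On this interval, either $\Phi_\nu>-\mu$ throughout or $\Phi_\nu<\mu$ throughout. By
\eqref{opt}, we get $v_\nu\le0$ or $v_\nu\ge0$, respectively.

(ii) Otherwise there are $\nu_j$ and $c_j\in\Lambda_{\nu_j}$ such that $\Phi_{\nu_j}-c_j$ has
at least $j$ zeros in $[\delta,T]$. The $c_j$ are bounded. Along a subsequence, $c_j\to c$
with $|c|\ge\mu$, and $p_{\nu_j}\rightharpoonup p$ in $L^2(0,1)$. By \eqref{Hbound},
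$\Phi_{\nu_j}-c_j$ converges to $Hp-c\not\equiv0$ locally uniformly in $\Re z>0$. This
contradicts Hurwitz's theorem.
\end{proof}

\subsection{A splitting of the adjoint state}

Given $v_*\in\{a,0,b\}$, we define
\begin{equation}\label{split}
w:=(v_\nu-v_*)\chi_{(0,\delta_0)},\quad f:=p_\nu-Sw,\quad W:=HSw,\quad g:=Hf,
\end{equation}
so that $\Phi_\nu=W+g$. By Lemma \ref{L1}(i), $w$ has one sign. Consequently,
\begin{equation}\label{CM}
|W^{(k)}(s)|=\int_0^{\delta_0}K_k(s+\sigma)|w(\sigma)|\d\sigma
=\sum_{n=1}^\infty\omega_n\rho_n^{2k}|\hat w(\rho_n^2)|\,e^{-\rho_n^2s},
\end{equation}
and this is a non-increasing function of $s$.

The constant $1/\alpha$ has the expansion $\sum N_n^{-1}\rho_n^{-2}\cos(\rho_n)\cos(\rho_nx)$.
Together with \eqref{S}, this yields
\begin{equation}\label{f}
f(x)=\frac{v_*}\alpha-y_\Omega(x)+\sum_{n=1}^\infty d_n\cos(\rho_nx),\qquad
|d_n|\le Ce^{-\delta_0\rho_n^2}.
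\end{equation}
Thus $f$ is as regular as $y_\Omega$, uniformly in $\nu$.

\section{The number of switching points}

\subsection{Conditions on the target}

A \emph{weight sequence} is a sequence $M=(M_k)_{k\ge0}$ with $M_0=1$, $M_k\ge k!$ and
$M_{k+1}^2\le M_kM_{k+2}$. The class $C\{M\}$ consists of all $f\in C^\infty[0,1]$ such that
$\|f^{(k)}\|_\infty\le C^{k+1}M_k$ holds for some $C$ and all $k$. It is called
\emph{quasi-analytic} if $\sum M_k/M_{k+1}=\infty$. In this case, the Denjoy--Carleman
theorem \cite[Thm.~1.3.8]{Hor} states that a function in $C\{M\}$ is zero if all its
derivatives of order $k\ge0$ vanish at one point. The choice $M_k=k!$ gives the analytic
functions.

With $\beta_k$ from \eqref{beta}, we consider two conditions.
\begin{itemize}
\item[(A)] For some $m\ge0$, we have $y_\Omega\in C^{2m+2}[0,1]$, and the polynomial
\[
P(s):=\sum_{k=0}^m\beta_k\frac{(-s)^k}{k!}
\]
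is none of the constants $a$, $0$, $b$.
\item[(B)] The target belongs to a quasi-analytic class, $\beta_0\in\{a,0,b\}$, and
$\beta_k=0$ for all $k\ge1$.
\end{itemize}
Every target in a quasi-analytic class satisfies (A) or (B). Under (A), exactly one of the
following holds for all sufficiently small $s>0$:
\[
\mbox{(A1)}\quad P(s)\notin[a,b],\qquad\qquad\mbox{(A2)}\quad P(s)\in(a,0)\cup(0,b).
\]
If a smooth control $v$ reached $y_\Omega$ exactly, then $P$ would be its Taylor polynomial
at $s=0$.

\subsection{The case (A)}

In this subsection we assume (A). For $v_*\in\{a,0,b\}$, define $k\in\{0,\dots,m\}$ and
$\gamma\ne0$ by
\[
P(s)-v_*=\gamma\,\frac{(-s)^k}{k!}+O(s^{k+1}).
\]
By \eqref{f}, we have $Bf^{(2i)}=0$ for $i<k$ and $Bf^{(2k)}=-\gamma$. Applying
\eqref{parts} $k+1$ times, we find
\[
g^{(k+1)}=\gamma K+H(f^{(2k+2)})+\sum_{i\le k}f^{(2i+1)}(0)L^{(k-i)}.
\]
Now \eqref{Hbound} and \eqref{Kas} give, uniformly in $\nu\ge0$,
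\begin{equation}\label{gas}
g^{(k+1+j)}(s)=\gamma K^{(j)}(s)+O(s^{-j-1/4}),\qquad j=0,1,2.
\end{equation}

In the next two lemmas, let $\nu>0$ and $c\in\Lambda_\nu$, and put $\psi:=\Phi_\nu-c$ and
$\eta:=\min\{\nu,1\}$. We use \eqref{split} with $v_*:=\Pi_\nu(c)$. Then \eqref{opt} implies
\begin{equation}\label{lip}
|w|\le\min\{|\psi|/\eta,\ b-a\}.
\end{equation}

\begin{lemma}\label{Lterm}
There is $c_0>0$ such that $\psi$ has at most $k+1$ zeros in $(0,c_0\eta^{4k+2})$.
\end{lemma}

\begin{proof}
Let $\delta:=\varepsilon^2\eta^2$, where $\varepsilon>0$ is small and independent of $\nu$.
The constants $C_i$ below do not depend on $\varepsilon$. By \eqref{gas}, we may assume that
$\delta\le\delta_0$, that $g^{(k+1)}$ has one sign on $(0,\delta]$, and that $|g^{(k+1)}(s)|$
lies between two positive multiples of $s^{-1/2}$ there.

Suppose that $\psi$ has zeros $0<z_*<z_0<\dots<z_k\le\delta$. We use the divided differences
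$DF(s):=F[z_0,\dots,z_k,s]$. The Hermite--Genocchi formula states that
\[
DF(s)=\int_\Sigma F^{(k+1)}(t_0z_0+\dots+t_kz_k+t_{k+1}s)\d t,
\]
where $\Sigma=\{t_i\ge0,\ \sum t_i=1\}$ carries the measure $\mathrm dt_0\cdots\mathrm dt_k$.
The function
\[
D\psi(s)=DW(s)+Dg(s)=\frac{\psi(s)}{\prod_{i=0}^k(s-z_i)}
\]
extends continuously to $[0,\delta]$ and vanishes at $z_*$. Let $X$ be the maximum of its
modulus.

The argument in the Hermite--Genocchi integral is at least $t_kz_k$. For $s=z_*$, it is at
most $z_k$. Since $t_k^{-1/2}$ is integrable over $\Sigma$, we obtain
\begin{equation}\label{Dg}
|Dg(s)|\le C_1z_k^{-1/2}\ \mbox{ on }(0,\delta],\qquad|Dg(z_*)|\ge C_2z_k^{-1/2}.
\end{equation}

The same formula and \eqref{Kas} show that $|D(K(\cdot+\sigma))|$ is bounded by a multiple of
$|D((\cdot+\sigma)^{-1/2})|$. We insert the representation
$x^{-1/2}=\frac1\pi\int_0^\infty\lambda^{-1/2}(x+\lambda)^{-1}\d\lambda$. The divided
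difference of $(x+\lambda)^{-1}$ at nodes $x_i$ has modulus $\prod(x_i+\lambda)^{-1}$.
Therefore
\[
|D(K(\cdot+\sigma))(s)|\le C\,\sigma^{-1/2}\prod_{i=0}^k(z_i+\sigma)^{-1}.
\]
For $\sigma\le\delta$, \eqref{lip} gives $|w(\sigma)|\le\eta^{-1}X\prod(z_i+\sigma)$, and the
two products cancel. For $\sigma>\delta$, we use $|w|\le b-a$. Integration with respect to
$\sigma$ yields
\begin{equation}\label{DW}
|DW(s)|\le C_3\bigl(\varepsilon X+\delta^{-k-1/2}\bigr)\quad\mbox{ on }(0,\delta].
\end{equation}

If $C_3\varepsilon\le\frac12$, then \eqref{Dg} and \eqref{DW} imply
$X\le2C_1z_k^{-1/2}+2C_3\delta^{-k-1/2}$. From $Dg(z_*)=-DW(z_*)$ we conclude that
\[
C_2z_k^{-1/2}\le2C_1C_3\,\varepsilon\,z_k^{-1/2}+2C_3\delta^{-k-1/2}.
\]
Fix $\varepsilon$ such that also $4C_1C_3\varepsilon\le C_2$. Then
$z_k\ge(C_2/(4C_3))^2\delta^{2k+1}$, and the claim follows.
\end{proof}

\begin{lemma}\label{Ldyad}
There are $\delta_1\in(0,\delta_0)$ and $C>0$ such that, for all $s\in(0,\delta_1]$, the
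function $\psi$ has at most $C\log(2/(\eta s))$ zeros in $[s,2s]$.
\end{lemma}

\begin{proof}
(a) Let $R\ge2$ be a number to be fixed later, and let $z_1,\dots,z_n$ with $n\ge1$ be the
zeros in $[s,2s]$. Since $c$ is a value of $\Phi_\nu$, it is bounded independently of $\nu$.
By \eqref{Hbound}, we have $|\psi(z)|\le C_Rs^{-1/4}$ for $\Re z\ge s/(2R)$.

The Blaschke factors $(z-z_i)/(z+z_i-s/R)$ have modulus one on the boundary of this half
plane. By scaling and compactness, their modulus is at most some $\theta_R<1$ on the set
$\{\Re z\ge s/R,\ |z|\le Rs\}$. The maximum principle gives
$|\psi|\le C_Rs^{-1/4}\theta_R^n$ on this set. It is therefore enough to show that, for a
suitable $R$ and all small $s$, the inequality
\begin{equation}\label{small}
|\psi(z)|\le\eta\,s^{k+1}\quad\mbox{ for }\Re z\ge s/R,\ |z|\le Rs
\end{equation}
is impossible.

(b) Assume \eqref{small}. Below, $o(1)$ refers to $s\searrow0$ and is uniform in $\nu$ and
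$R$, and $C$ is independent of $R$. Cauchy's estimates on the disc $|z-s|\le s/2$ give
$|\psi^{(k+1+j)}(s)|\le Cs^{-j}$ for $j=0,1,2$. By \eqref{gas} and \eqref{CM},
\[
I_j:=s^{j+1/2}\int_0^{\delta_0}K_{k+1+j}(s+\sigma)|w(\sigma)|\d\sigma=|\gamma|\kappa_j+o(1).
\]
Since $\kappa_1=\kappa_0/2$ and $\kappa_2=3\kappa_0/4$, it follows that
\begin{equation}\label{Icomb}
(k+\tfrac52)I_1-I_2=\tfrac{k+1}2\,|\gamma|\kappa_0+o(1).
\end{equation}

The left-hand side equals $s^{1/2}\int_0^{\delta_0}Q(\sigma)K_{k+1}(s+\sigma)|w(\sigma)|\d\sigma$,
where
\[
Q(\sigma):=\frac{(k+\frac52)\,s\,K_{k+2}(s+\sigma)-s^2K_{k+3}(s+\sigma)}{K_{k+1}(s+\sigma)}.
\]
Put $\tau:=s/(s+\sigma)$. By \eqref{Kas}, we have $|Q|\le C\tau$ for all $\sigma$, and
\[
Q=(k+\tfrac32)(k+\tfrac52)\,\tau(1-\tau)+o(1)\quad\mbox{ uniformly for }\sigma\le s.
\]
Hence $|Q|\le C/R+o(1)$ outside $[s/R,Rs]$. This region contributes at most
$(C/R+o(1))I_0$ to the integral. On $[s/R,Rs]$, \eqref{lip} and \eqref{small} give
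$|w|\le s^{k+1}$, so this interval contributes at most
\[
Cs^{k+3/2}\int_0^\infty(s+\sigma)^{-k-3/2}\d\sigma\le Cs.
\]
Thus the left-hand side of \eqref{Icomb} is at most $C/R+o(1)$. Choosing first $R$ large and
then $\delta_1$ small, we obtain a contradiction.
\end{proof}

\begin{theorem}\label{TA}
Assume {\rm(A)}. Then there is $C>0$ such that
\[
\N(\nu)\le C\log^2(2+1/\nu)\qquad\mbox{ for all }\nu>0.
\]
If {\rm(A1)} holds, then $\sup_{\nu\ge0}\N(\nu)<\infty$. In particular, $\bar u$ then has
finitely many switching points.
\end{theorem}

\begin{proof}
Fix $\nu>0$ and $c\in\Lambda_\nu$. Lemma \ref{L1}(ii) bounds the number of zeros of
$\Phi_\nu-c$ in $[\delta_1,T]$, and Lemma \ref{Lterm} bounds it in $(0,c_0\eta^{4k+2})$. The
remaining part of $(0,T]$ is covered by $O(\log(2/\eta))$ intervals $[s,2s]$ with
$c_0\eta^{4k+2}\le s\le\delta_1$. By Lemma \ref{Ldyad}, each of them contains
$O(\log(2/\eta))$ zeros. This proves the first claim.

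Now let $P(s)>b$ for small $s>0$; the case $P(s)<a$ is symmetric. For any $\nu\ge0$, use
\eqref{split} with $v_*=b$. Then $w\le0$ and $(-1)^k\gamma>0$. By \eqref{gas},
\[
(-1)^{k+1}\Phi_\nu^{(k+1)}(s)=\int_0^{\delta_0}K_{k+1}(s+\sigma)w(\sigma)\d\sigma
-|\gamma|K(s)+O(s^{-1/4}).
\]
This is negative on an interval $(0,\delta)$ that does not depend on $\nu$. By Rolle's
theorem, $\Phi_\nu$ takes each value at most $k+1$ times there. Lemma \ref{L1}(ii) completes
the proof.
\end{proof}

\subsection{The case (B), a finite bang-bang-bang principle}

\begin{lemma}\label{Lflat}
Let $\psi_j=W_j+g_j-c_j$ with constants $c_j$ and smooth functions $W_j,g_j$ on $(0,T]$. For
each $k\ge1$, let $|W_j^{(k)}|$ be non-increasing, and let $|g_j^{(k)}|\le C_k$ for all $j$.
Assume that $\psi_j\to\psi$ pointwise together with all derivatives. Assume also that, for
each $s\in(0,T]$, the number of zeros of $\psi_j$ in $(0,s)$, which may be infinite, tends
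to infinity. Then
\[
|\psi^{(k)}(s)|\le2C_{k+1}\,s\qquad\mbox{ for all }k\ge0,\ s\in(0,T].
\]
\end{lemma}

\begin{proof}
Fix $k$ and $s$. For large $j$, Rolle's theorem provides $0<\xi<\zeta<s$ with
$\psi_j^{(k+1)}(\xi)=0$ and $\psi_j^{(k)}(\zeta)=0$. On $[\xi,s]$ we have
\[
|W_j^{(k+1)}|\le|W_j^{(k+1)}(\xi)|=|g_j^{(k+1)}(\xi)|\le C_{k+1},
\]
and hence $|\psi_j^{(k+1)}|\le2C_{k+1}$. Integrate from $\zeta$ to $s$ and let $j\to\infty$.
\end{proof}

\begin{theorem}[Finite bang-bang-bang principle]\label{TB}
Assume {\rm(B)}. Then $\N(\nu)<\infty$ for every $\nu\ge0$, and $\N(\nu)$ stays bounded as
$\nu\searrow0$. In particular, $\bar u$ is a step function with finitely many steps and
values in $\{a,0,b\}$.
\end{theorem}

\begin{proof}
Suppose the claim is false. Then one of two cases occurs. Either $\N(\nu)=\infty$ for some
$\nu\ge0$, and we put $\nu_j:=\nu$. Or $\N(\nu_j)\to\infty$ for a sequence $\nu_j\searrow0$,
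and we put $\nu:=0$. After passing to a subsequence, there are $c_j\in\Lambda_{\nu_j}$ with
$c_j\to c\in\Lambda_\nu$ such that $\psi_j:=\Phi_{\nu_j}-c_j$ has at least $j$ zeros in
$(0,T]$.

(a) \emph{The function $\Phi_\nu-c$ is flat at $s=0$.} Let $y_\Omega\in C\{M\}$ with $M$
quasi-analytic, and use \eqref{split} with $v_*=\beta_0$. By \eqref{f}, the function $f$ is
compatible, and $\|f^{(k)}\|_\infty\le C^{k+1}M_k$ holds uniformly in the Tikhonov
parameter. By \eqref{comp}, each derivative of $g$ is uniformly bounded on $(0,T]$.

In view of \eqref{Hbound}, \eqref{half}, \eqref{CM} and Lemma \ref{L1}(ii), we can apply
Lemma \ref{Lflat}. It gives
\begin{equation}\label{flat}
\Phi_\nu(0+)=c,\qquad\Phi_\nu^{(k)}(0+)=0\quad\mbox{ for }k\ge1.
\end{equation}

(b) \emph{The residual $p_\nu$ lies in a quasi-analytic class.} From now on, $w,f,W,g$ refer
to the limit parameter $\nu$. We let $s\searrow0$ in \eqref{CM} and use $W=\Phi_\nu-g$,
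\eqref{flat} and \eqref{comp}. Monotone convergence yields
\[
\sum_{n=1}^\infty\omega_n\rho_n^{2k}|\hat w(\rho_n^2)|\le|c|+|f^{(2k)}(1)|\le C^{2k+1}M_{2k}.
\]
Define $M'_{2k}:=M_{2k}$ and $M'_{2k+1}:=(M_{2k}M_{2k+2})^{1/2}$. This is a weight sequence
with $M'\ge M$. It is quasi-analytic, because
$M'_{2k}/M'_{2k+1}\ge M_{2k+1}/M_{2k+2}$ and the quotients $M_k/M_{k+1}$ are non-increasing.
The Cauchy--Schwarz inequality gives
\[
\sum_{n=1}^\infty\omega_n\rho_n^k|\hat w(\rho_n^2)|\le C^{k+1}M'_k\qquad\mbox{ for all }k\ge0.
\]
Since $|\cos\rho_n|/N_n\le C\omega_n$, the series \eqref{S} for $Sw$ can be differentiated
term by term any number of times. So $Sw$ is compatible and belongs to $C\{M'\}$. The same
is then true of $p_\nu=Sw+f$.

(c) \emph{Conclusion.} By \eqref{comp} and \eqref{flat}, we have $p_\nu(1)=c$ and
$p_\nu^{(2k)}(1)=0$ for $k\ge1$. Compatibility gives $p_\nu'(1)=-\alpha c$ and
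$p_\nu^{(2k+1)}(1)=0$ for $k\ge1$. The Denjoy--Carleman theorem now implies $p_\nu=c\,\ell$.
By \eqref{ell}, it follows that $|\Phi_\nu|<|c|$ on $(0,T]$.

In the first case, this contradicts $\psi_j=\Phi_\nu-c$ having zeros for large $j$. In the
second case, $|c|=\mu$, and so $v_0=0$. Then $v=0$ satisfies \eqref{opt} for every value of
the Tikhonov parameter. Hence $\Phi_{\nu_j}=\Phi_0$ and $\N(\nu_j)=0$, again a contradiction.
\end{proof}

Theorems \ref{TA} and \ref{TB} together give the following result.

\begin{corollary}\label{C1}
Let $y_\Omega$ belong to a quasi-analytic class. Then $u_\nu$ has finitely many switching
points for every $\nu>0$, and $\N(\nu)=O(\log^2(1/\nu))$ as $\nu\searrow0$. Unless
{\rm(A2)} holds, $\N(0)$ is finite and $\N(\nu)$ stays bounded as $\nu\searrow0$.
\end{corollary}

\begin{remark}{\em
Condition (B) does not imply $|\bar\varphi(1,T)|\ne\mu$. Indeed, let $p$ be a finite
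combination of the functions $\cos(\rho_nx)$ with $p(1)=\mu$. Then $v:=\Pi_0(Hp)$ is constant
near $s=0$. The target $y_\Omega:=Sv-p$ satisfies (B), and $\Phi_0(0)=\mu$.}
\end{remark}

\section{Sharpness of the results}

Given $p\in C[0,1]$ and $\nu\ge0$, we set
\begin{equation}\label{back}
v:=\Pi_\nu(Hp),\qquad y_\Omega:=Sv-p.
\end{equation}
By \eqref{opt}, $v$ is optimal for this target, and $p_\nu=p$. The difficulty is to make
$y_\Omega$ regular although $v$ oscillates. We take $p=\mu\ell+Eh$, where
\[
(Eh)(x):=h(1-x)+\alpha\int_0^{1-x}h(\xi)\d\xi
\]
is the classical transformation from a Neumann to a Robin condition.

\begin{lemma}\label{LE}
If $h$ is Lipschitz on $[0,\infty)$ and has compact support, then
\[
HEh(s)=\frac1{\sqrt{\pi s}}\int_0^\infty e^{-\xi^2/(4s)}h(\xi)\d\xi+O(e^{-1/(5s)})
\quad\mbox{ as }s\searrow0.
\]
\end{lemma}

\begin{proof}
Let $z$ be the bounded solution of the heat equation on $\mathbb R$ with initial value
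$h(|\xi|)$. It is even in $\xi$. Therefore $Y(\cdot,s):=Ez(\cdot,s)$ solves the heat equation
with $BY(\cdot,s)=0$ and $Y(\cdot,0)=Eh$. Green's formula gives
\[
z(0,s)=Y(1,s)=HEh(s)-\int_0^sL(s-\sigma)Y_x(0,\sigma)\d\sigma .
\]
As $Y_x(0,\cdot)$ is bounded, the claim follows from the estimate for $L$.
\end{proof}

\subsection{Non-quasi-analytic targets}

\begin{theorem}\label{TC}
Let $M$ be a weight sequence with $\sum M_k/M_{k+1}<\infty$, and let $\nu\ge0$. Then there is
a target $y_\Omega\in C\{M\}$ for which $u_\nu$ has infinitely many switching points. It can
be chosen analytic near $x=1$ and such that $\beta_k=0$ for all $k$.
\end{theorem}

\begin{proof}
(a) We use \cite[Thm.~1.3.5]{Hor}. If $a_0\ge a_1\ge\dots>0$ is summable, then there is a
smooth non-negative function with integral one and support in $[0,\sum a_j]$ whose $k$-th
derivative is bounded by $2^k/(a_0\cdots a_k)$. Take $a_0=\varepsilon$ and
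$a_j=\min\{\varepsilon,M_{j-1}/M_j\}$. Then $\sum a_j\to0$ as $\varepsilon\to0$, and
$1/(a_0\cdots a_k)\le C_\varepsilon M_k$.

With $\xi_i:=\frac14+2^{-i-1}$, we thus find non-zero functions $h_i\ge0$, $i\ge1$, such that
\[
h_i\in C_0^\infty(\xi_{i+1},\xi_i),\qquad\|h_i^{(k)}\|_\infty\le2^{k-i}M_k .
\]
The functions $q_i:=HEh_i$ are positive and analytic on $(0,\infty)$, and they are bounded by
$(1+\alpha)2^{-i}$. Since $\xi_i^2/4<1/5$, Lemma \ref{LE} and \eqref{ell} show that
\begin{equation}\label{hier}
1-H\ell=o(q_1),\qquad q_i=o(q_{i+1})\qquad\mbox{ as }s\searrow0.
\end{equation}

(b) Let $I(\psi)$ denote the integral of $e^{1/s}$ over $\{s\in(0,T):\psi(s)>0\}$. Starting
from $\psi_0:=\mu(H\ell-1)<0$, we construct
\[
\psi_j=\psi_{j-1}+\lambda_jq_{2j-1}-\lambda_j'q_{2j}
\]
such that $I(\psi_j)<1$ and $\psi_j$ is positive at some point of $(0,1/j)$. The positive
coefficients $\lambda_j,\lambda_j'$ can be kept below any given $\varepsilon_j\in(0,1]$. By
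\eqref{hier}, each $\psi_j$ is negative near $0$ and is $o(q_{2j+1})$.

Given $\psi_{j-1}$, choose $d<\min\{T,1/j\}$ with $\psi_{j-1}<0$ on $(0,d]$. This function has
finitely many zeros in $[d,T]$. By dominated convergence, there is
$\varepsilon\le\varepsilon_j$ with the following property: for all coefficients in
$(0,\varepsilon]$, the interval $(d,T)$ contributes at most $(1+I(\psi_{j-1}))/2$ to
$I(\psi_j)$.

On $(0,d]$, the inequality $\psi_j>0$ is equivalent to
\[
r:=\frac{\lambda_j'q_{2j}-\psi_{j-1}}{q_{2j-1}}<\lambda_j .
\]
The function $r$ is positive and analytic, and it tends to infinity as $s\searrow0$. Since
$\psi_{j-1}=o(q_{2j-1})$, we can fix $\lambda_j'\in(0,\varepsilon]$ so small that
$r_*:=\min_{(0,d]}r<\varepsilon$. As $\lambda_j\searrow r_*$, the sets
$\{s\in(0,d]:r(s)<\lambda_j\}$ are non-empty, stay away from $0$, and decrease to a finite
set. So $I(\psi_j)<1$ if $\lambda_j>r_*$ is close enough to $r_*$.

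(c) After step $j$, pick $0<s_j^-<s_j^+<1/j$ with $\pm\psi_j(s_j^\pm)>0$. Choose the later
bounds $\varepsilon_i$ so small that these signs persist in the limit. Put
\[
h:=\sum_{j\ge1}(\lambda_jh_{2j-1}-\lambda_j'h_{2j}),\qquad p:=\mu\ell+Eh .
\]
Then $p\in C\{M\}$, and $p=\mu\ell$ on $[\frac34,1]$. The function $\psi:=Hp-\mu$ is the
uniform limit of the $\psi_j$. It changes sign infinitely often, and $I(\psi)\le1$ by Fatou's
lemma.

Define $v$ and $y_\Omega$ by \eqref{back}. Near $s=0$, we have $v=0$ wherever $\psi\le0$.
Hence $\int_0^Te^{1/s}|v(s)|\d s<\infty$. From $\rho^2s+1/s\ge2\rho$ we get
$|\hat v(\rho_n^2)|\le Ce^{-2\rho_n}$. So $Sv$ is analytic and compatible, and $y_\Omega$ has
the stated properties.
\end{proof}

Combining this with Corollary \ref{C1} and Theorem \ref{TB}, we obtain a characterization.

\begin{corollary}
Let $M$ be a weight sequence and let $\nu>0$. The control $u_\nu$ has finitely many switching
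points for every $y_\Omega\in C\{M\}$ if and only if $C\{M\}$ is quasi-analytic. For $\nu=0$,
the same equivalence holds if only compatible targets are admitted.
\end{corollary}

\subsection{The order $\log^2(1/\nu)$}

The next result shows that Theorem \ref{TA} cannot be improved for any polynomial $P$ of
type (A2).

\begin{theorem}\label{TD}
Let $P$ be a real polynomial of degree at most $m$ with $P(s)\in(a,0)\cup(0,b)$ for small
$s>0$. Then there is $y_\Omega\in C^{2m+2}[0,1]$ that satisfies {\rm(A)} with this polynomial
and has the following properties. The control $\bar u$ has infinitely many switching points.
Moreover, for some $c_1>0$ and all small $\nu>0$, the control $u_\nu$ has at least
$c_1\log^2(1/\nu)$ switching points.
\end{theorem}

\begin{proof}
By symmetry, we may assume that $D(s):=P(s)/a\in(0,1)$ for small $s>0$. We put
$\lambda:=m+1$, $\gamma:=\pi\lambda+2m+5$, and
\[
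\theta(s):=\lambda\log^2s,\qquad\psi_*(s):=s^\gamma\bigl(\cos\theta(s)-\cos\pi D(s)\bigr).
\]

(a) \emph{The residual.} The function $\Psi(\zeta):=\zeta^{-1/2}\psi_*(1/\zeta)$ is
holomorphic for $\Re\zeta>0$. For $\Re\zeta\ge1$, we have
$|\Im\log^2\zeta|\le\pi\log|\zeta|$, and hence $|\Psi(\zeta)|\le C|\zeta|^{-2m-5}$. So $\Psi$
is the Laplace transform of the real function
\[
F(r):=\frac1{2\pi i}\int_{\Re\zeta=1}e^{r\zeta}\Psi(\zeta)\d\zeta .
\]
This function belongs to $C^{2m+3}(\mathbb R)$, vanishes for $r\le0$, and satisfies
$|F(r)|\le Ce^r$.

Let $h(\xi)$ be the product of $\frac{\sqrt\pi}2\,\xi F(\xi^2/4)$ and a smooth cut-off
function that equals one on $[0,2]$. Put $p:=\mu\ell+Eh$. Then $p\in C^{2m+2}[0,1]$, and
$Bp^{(2k)}=0$ for $k\le m$. Lemma \ref{LE}, the substitution $r=\xi^2/4$, and \eqref{ell} give
\begin{equation}\label{Hp}
Hp(s)=\mu+\psi_*(s)+O(e^{-1/(5s)}).
\end{equation}
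We define $v$ and $y_\Omega$ by \eqref{back} with $\nu=0$.

(b) \emph{We show that $\hat v(r)-\hat P(r)=O(r^{-m-2})$ as $r\to\infty$.} It suffices to
consider the integrals over a small fixed interval $(0,d)$. Put
$\vartheta_\pm:=\theta\pm\pi D$, and note that
\[
\cos\theta-\cos\pi D=-2\sin(\vartheta_+/2)\sin(\vartheta_-/2).
\]
By \eqref{Hp}, $v$ can differ from $a\chi_{\{\psi_*>0\}}$ in $(0,d)$ only where one of these
sines has modulus at most $s^{m+1}$. The derivatives $|\vartheta_\pm'(s)|$ are comparable to
$s^{-1}\log(1/s)$. Summing over dyadic intervals, we see that the exceptional set meets
$(0,s)$ in a set of measure $O(s^{m+2})$. Its contribution is therefore $O(r^{-m-2})$.

Next, almost everywhere in $(0,d)$ we have the boundedly convergent expansion
\[
\chi_{\{\psi_*>0\}}-D=\frac1\pi\sum_{n=1}^\infty\frac{\sin n\vartheta_+-\sin n\vartheta_-}{n}.
\]
Let $z=\tau e^{-i\phi}$ with $0<\tau\le d$ and $0\le\phi\le\pi/4$. If $d$ is small, then
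\[
\Im\vartheta_\pm(z)\ge2\lambda\phi\log\frac1\tau-C\tau\phi\ge\frac{4\lambda}\pi\,\phi\log\frac1\tau .
\]
We move the path of integration to the ray $\phi=\pi/4$, followed by the arc $\tau=d$. This
gives
\[
\left|\int_0^de^{-r\sigma}e^{in\vartheta_\pm(\sigma)}\d\sigma\right|
\le\int_0^de^{-r\tau/\sqrt2}\,\tau^{n\lambda}\d\tau+\frac Cn\,e^{-rd/\sqrt2}.
\]
Dividing by $n$ and summing over $n$, we obtain the bound $O(r^{-\lambda-1})=O(r^{-m-2})$.

(c) \emph{The target.} By (b), the series \eqref{S} for $S(v-P)$ converges in
$C^{2m+2}[0,1]$. Hence $B(S(v-P))^{(2k)}=0$ for $k\le m$.

Integration by parts in $\hat P$ shows that $SP$ differs from $\sum_{i\le m}P^{(i)}(0)Q_i$ by
an analytic compatible function, where
\[
Q_i(x):=\sum_{n=1}^\infty\frac{\cos\rho_n}{N_n}\,\rho_n^{-2i-2}\cos(\rho_nx).
\]
Here $Q_0=1/\alpha$, while $Q_i''=-Q_{i-1}$ and $BQ_i=0$ for $i\ge1$. So the $Q_i$ are
polynomials with $BQ_i^{(2k)}=(-1)^k\delta_{ik}$. It follows that
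$y_\Omega\in C^{2m+2}[0,1]$ and $\beta_k=(-1)^kP^{(k)}(0)$ for $k\le m$, as required.

(d) \emph{The switching points.} Define $s_j\in(0,1)$ by $\theta(s_j)=j\pi$. For small $s$,
both $D(s)$ and $1-D(s)$ are bounded below by a positive multiple of $s^m$. By \eqref{Hp},
there are $c_2>0$ and $j_0$ such that
\[
(-1)^j\bigl(\Phi_0(s_j)-\mu\bigr)\ge c_2\,s_j^{\gamma+2m}\qquad\mbox{ for }j\ge j_0.
\]
Thus $\bar u$ has infinitely many switching points.

By \eqref{Hbound} and \eqref{half}, we have $|\Phi_\nu(s)-\Phi_0(s)|\le C\nu^{1/2}s^{-1/4}$.
Put $\varepsilon:=1/(2\gamma+4m+1)$. For small $\nu$, the function $\Phi_\nu-\mu$ therefore
has the sign $(-1)^j$ at all $s_j\ge\nu^\varepsilon$ with $j\ge j_0$. There are
$\pi^{-1}\lambda\varepsilon^2\log^2(1/\nu)-O(1)$ such points.
\end{proof}

\section{Extensions}\label{Sext}

(i) \emph{Initial data.} An initial state $y_0\in L^2(0,1)$ amounts to subtracting
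$\int_0^1G(\cdot,\xi,T)y_0(\xi)\d\xi$ from the target. This function is analytic and
compatible, so conditions (A) and (B) are not affected. In particular, Theorem \ref{TB}
applies to $y_\Omega=0$ and every $y_0\in L^2(0,1)$.

\medskip
(ii) \emph{Neumann control.} Let $\alpha=0$, and assume that $p_0$ is not one of the
constants $\pm\mu$. Then Theorems \ref{TA} and \ref{TB} hold with $\nu$ restricted to a
sufficiently small interval $[0,\nu_0]$.

Indeed, now $\rho_n=(n-1)\pi$ and $\ell=1$, and $v_*/\alpha$ in \eqref{f} is replaced by
$v_*(T+x^2/2-1/6)$. The positivity of $\alpha$ was otherwise used only to exclude
$Hp\equiv c$ in \eqref{opt} and Lemma \ref{L1}(ii), and to exclude $p_\nu=c\ell$ in Theorem
\ref{TB}. For $\alpha=0$, both identities mean that the residual equals the constant $c$. By
\eqref{half}, this is impossible for $c\in\Lambda_\nu$ and small $\nu$, also for weak limits
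of residuals.

\medskip
(iii) \emph{Distributed controls in any dimension.} Let $A$ be a self-adjoint operator on a
real Hilbert space $V$ with $A\ge\lambda_0>0$, for example the Dirichlet realization of
$-\Delta$ on a bounded domain. Given $q,y_0\in V$, replace \eqref{state} by
\begin{equation}\label{abs}
y'+Ay=u(t)\,q,\qquad y(0)=y_0,
\end{equation}
and use the norm of $V$ in \eqref{obj}. Then $\Phi_\nu(s)=(e^{-sA}q,p_\nu)_V$ with
$p_\nu=y_\nu(T)-y_\Omega$, and $\N(\nu)$ is defined as before. No condition on the Fourier
coefficients of $q$ is needed in the following result.

\begin{theorem}
Let $\mu>0$ and $a<0<b$. Assume that $y_\Omega$ lies in the range of $e^{-\tau A}$ for some
$\tau>0$, for instance $y_\Omega=0$. Then $\sup_{\nu\ge0}\N(\nu)<\infty$ holds for the state
equation \eqref{abs}.
\end{theorem}

\begin{proof}
The residuals $p_\nu$ are bounded in $V$. So the $\Phi_\nu$ are uniformly bounded and
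holomorphic for $\Re z>0$, equicontinuous on $[0,T]$, and tend to zero at $+\infty$. Hence
\eqref{opt} and Lemma \ref{L1} carry over.

The kernel $K(s):=(e^{-sA}q,q)_V$ is completely monotone. For
$W(s):=\int_0^{\delta_0}K(s+\sigma)v_\nu(\sigma)\d\sigma$, each $|W^{(k)}|$ is therefore
non-increasing. Put $\delta:=\min\{\delta_0,\tau\}$. The remainder $g:=\Phi_\nu-W$ has the
form $(e^{-(s+\delta)A}q,f_\nu)_V$ with $f_\nu$ bounded in $V$. By Cauchy's estimates,
$|g^{(k)}(s)|\le Ck!\,\delta^{-k}$ for $s>0$.

Suppose that $\Phi_{\nu_j}-c_j$ has at least $j$ zeros in $(0,T]$, where
$c_j\in\Lambda_{\nu_j}$. As in Lemma \ref{L1}(ii), a subsequence converges locally uniformly
in $\Re z>0$ to a holomorphic function $\psi\not\equiv0$. Lemma \ref{Lflat} gives
\[
|\psi^{(k)}(s)|\le2C(k+1)!\,\delta^{-k-1}s\qquad\mbox{ for all }k\ge0.
\]
By Taylor's formula at $s=0$, we get $|\psi(s)|\le2C(k+1)(s/\delta)^{k+1}$ for every $k$.
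Thus $\psi=0$ on $(0,\delta)$, a contradiction.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Chr25} C.~Christof, A bang-bang solution with infinitely many switching points for a
parabolic boundary control problem with terminal observation, arXiv:2506.12768, 2025.

\bibitem{DT11} V.~Dhamo and F.~Tr\"oltzsch, Some aspects of reachability for parabolic
boundary control problems with control constraints, \emph{Comput. Optim. Appl.} 50 (2011),
75--110.

\bibitem{ET86} K.~Eppler and F.~Tr\"oltzsch, On switching points of optimal controls for
coercive parabolic boundary control problems, \emph{Optimization} 17 (1986), 93--101.

\bibitem{GS77} K.~Glashoff and E.~Sachs, On theoretical and numerical aspects of the
bang-bang-principle, \emph{Numer. Math.} 29 (1977), 93--113.

\bibitem{GW76} K.~Glashoff and N.~Weck, Boundary control of parabolic differential equations
in arbitrary dimensions: supremum-norm problems, \emph{SIAM J. Control Optim.} 14 (1976),
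662--681.

\bibitem{Hor} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I},
2nd ed., Springer, Berlin, 1990.

\bibitem{Tro10} F.~Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations:
Theory, Methods and Applications}, American Mathematical Society, Providence, 2010.

\bibitem{Tro23} F.~Tr\"oltzsch, On the bang-bang principle for parabolic optimal control
problems, \emph{Ann. Acad. Rom. Sci. Ser. Math. Appl.} 15 (2023), 286--307.

\bibitem{TW18} F.~Tr\"oltzsch and D.~Wachsmuth, On the switching behavior of sparse optimal
controls for the one-dimensional heat equation, \emph{Math. Control Relat. Fields} 8 (2018),
135--153. Statement numbers refer to arXiv:1705.03191.

\end{thebibliography}
\end{document}
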